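\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\w}{{\bm w}}\newcommand{\x}{{\bm x}}\newcommand{\z}{{\bm z}}
\newcommand{\vu}{{\bm u}}\newcommand{\vv}{{\bm v}}\newcommand{\va}{{\bm a}}
\newcommand{\vq}{{\bm q}}\newcommand{\vM}{{\bm M}}\newcommand{\vI}{{\bm I}}
\newcommand{\vD}{{\bm\Delta}}\newcommand{\vmu}{{\bm\mu}}
\newcommand{\bR}{\mathbb R}\newcommand{\bE}{\mathbb E}
\newcommand{\cS}{\mathcal S}\newcommand{\cU}{\mathcal U}\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}\newcommand{\cE}{\mathcal E}\newcommand{\cD}{\mathcal D}
\newcommand{\tO}{\tilde O}\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mass}{\operatorname{mass}}\newcommand{\negl}{\mathrm{negl}}

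\title{Sign-Constrained Regularized Loss Minimization\\ in Time Governed by the Support of the Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kato, Kobayashi and Sano showed that sign constraints do not slow down stochastic dual coordinate ascent. For $n$ examples of norm at most $R$, $L$-Lipschitz losses and regularization parameter $\lambda$, their method reaches accuracy $\epsilon$ in $\tO(n+L^2R^2/(\lambda\epsilon))$ iterations. Acceleration lowers the second term to $LR\sqrt{n/(\lambda\epsilon)}$. We replace the $n$ under this square root by the number $k$ of nonzero weights in the optimal solution. For every fixed $\delta>0$, our algorithm runs in the time of
$\tO(n+n^{\delta}LR\sqrt{k/(\lambda\epsilon)})$
such iterations. No incoherence, spectral or statistical assumption is made on the data. The result follows from a second bound, $\tO(n+n^\delta LR\|\w_\star\|_1/\epsilon)$, which does not need exact sparsity. The algorithm alternates acceleration with a subsampling step that works for asymmetric losses such as the hinge loss.
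\end{abstract}

\section{Introduction}
Given examples $\x_1,\dots,\x_n\in\bR^d$ and convex losses $\phi_1,\dots,\phi_n$, consider
\begin{equation}\label{eq:P}
\min_{\w\in\cS}\ P(\w),\qquad
P(\w):=\frac\lambda2\|\w\|^2+\frac1n\sum_{i=1}^n\phi_i(\ip{\x_i}{\w}),
\end{equation}
where $\cS$ prescribes the signs of some of the weights. Kato, Kobayashi and Sano~\cite{KKS} proposed this problem as a way to use domain knowledge. They solved it with SC-Pega and SC-SDCA, which are variants of Pegasos~\cite{Pegasos} and SDCA~\cite{SDCA}. For $L$-Lipschitz losses and $\|\x_i\|\le R$, put
\[
K:=L^2R^2/(\lambda\epsilon).
\]
Their Theorem~2 states that SC-SDCA has expected error at most $\epsilon$ after $\tO(n+K)$ iterations, as in the unconstrained case. Further algorithms for the hinge loss appear in~\cite{Tajima}.

An active sign constraint sets a weight exactly to zero, and sign constraints alone can make a solution sparse~\cite{Meinshausen,SlawskiHein}. We show that these zeros make the problem cheaper to solve. If the optimum has at most $k$ nonzero weights, at unknown positions, then the time of
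\begin{equation}\label{eq:main}
\tO\big(n+n^\delta\sqrt{kK}\big)
\end{equation}
SC-SDCA iterations suffices, for any fixed $\delta>0$.

To our knowledge, the best earlier bound in terms of $n$, $k$ and $K$ is $\tO(n+\sqrt{nK})$. It is attained by accelerated proximal SDCA~\cite{AccSDCA} and by Katyusha~\cite{Katyusha}, both of which allow sign constraints. The guarantee of~\cite{SWD} involves the squared diameter of the dual domain, which is of order $nL^2$ here, so it also grows with $n$. The term $\sqrt{nK}$ is optimal for general finite sums in high dimension~\cite{WS}, but that lower bound does not concern linear predictors with sparse optima.

The closest earlier work subsamples the examples. Agarwal et al.~\cite{Agarwal} replaced $n$ by $d$ under the square root for least squares, and for losses whose second derivative is bounded above and below. Jambulapati et al.~\cite{JLLS} sparsified approximately symmetric losses and combined this with iterative refinement. Neither result gives a bound like~\eqref{eq:main} for the hinge loss, and neither depends on the support. Interior point methods~\cite{LPTWY} depend only logarithmically on $1/\epsilon$, but polynomially on $d$. Methods for matrix games~\cite{Sherman,CJST} depend on other norms of the data matrix. These two families are not comparable with~\eqref{eq:main} in general.

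This paper makes three contributions.
\begin{itemize}
\item We give a recursive solver for a class of smooth problems. Apart from polylogarithmically many passes over the data, its cost is almost independent of the number of examples (Theorem~\ref{thm:sur}).
\item We reduce~\eqref{eq:P}, with arbitrary convex Lipschitz losses, to logarithmically many problems of that class. This gives a bound in terms of $\|\w_\star\|_1$ (Theorem~\ref{thm:l1}).
\item We deduce the main result~\eqref{eq:main} (Theorem~\ref{thm:main}). It improves the term $\sqrt{nK}$ by a polynomial factor whenever $k\le n^{1-\Omega(1)}$.
\end{itemize}

\section{Problem Setting}
As in~\cite{KKS}, a vector $\bm c\in\{0,\pm1\}^d$ defines $\cS:=\{\w\mid c_hw_h\ge0\text{ for all }h\}$, and $\w_\star$ is the minimizer of $P$ on $\cS$. The norm $\|\cdot\|$ is Euclidean.

\begin{assumption}\label{ass}
Each $\phi_i:\bR\to\bR$ is convex and $L$-Lipschitz. Each $\x_i$ has norm at most $R$ and at most $s$ nonzero entries.
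\end{assumption}

Dense data correspond to $s=d$. The assumption covers the hinge, smoothed hinge, logistic and absolute error losses, but not the square loss. Arithmetic, elementary functions, a random draw and an evaluation of $\phi_i$ have unit cost. An SC-SDCA iteration takes time $O(s)$, which is the unit used in Table~\ref{tab}.

\begin{table}[t]
\centering
\caption{Cost for Lipschitz losses in units of $O(s)$ time, omitting logarithms and initialization.\label{tab}}
\medskip
\begin{tabular}{lll}
\toprule
Method & Cost & $L=R=1$, $\lambda=\epsilon=1/n$\\
\midrule
SC-SDCA \cite{KKS} & $n+K$ & $n^2$\\
Accelerated methods \cite{AccSDCA,Katyusha} & $n+\sqrt{nK}$ & $n^{3/2}$\\
Theorem~\ref{thm:main} & $n+n^\delta\sqrt{kK}$ & $n^{1+\delta}\sqrt k$\\
\bottomrule
\end{tabular}
\end{table}

Fix $\delta\in(0,1)$ and let $N:=n+d+K+2$; any larger value may also be used. The notation $\tO$ hides a polynomial in $\log N$, whose degree and coefficients may depend on $\delta$. A quantity is \emph{negligible}, written $\negl$, if it can be made at most $N^{-C}$ for any prescribed constant $C$ by adjusting the hidden constants. The Bregman divergence of $f$ is $D_f(a,b):=f(a)-f(b)-\ip{\nabla f(b)}{a-b}$.

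\section{Recursive Thinning}\label{s:thin}
Let
\[
\omega(y):=(1+|y|)\ln(1+|y|)-|y|,\qquad \omega''(y)=\frac1{1+|y|}.
\]
This is a variant of the hyperbolic entropy of~\cite{GHS}. Put $\beta:=1/d$, and let $V$ be the Bregman divergence of $\vu\mapsto\sum_h\beta\omega(u_h/\beta)$.

\begin{definition}\label{def}
A \emph{surrogate} with $m$ terms and \emph{width} $\eta$ is a function
\[
F(\vu)=\sum_{i=1}^m\rho_i\varphi_i(y_i(\vu))+\psi(\vu),\qquad y_i(\vu)=b_i+\ip{\va_i}{\vu},
\]
on a box $\cU\subseteq[-1,1]^d$, with the following properties.
\begin{itemize}
\item $\rho_i>0$, and $\varphi_i'$ is Lipschitz and computable in time $\tO(1)$. For given numbers $A_i\ge1$, we have $\omega''\le\varphi_i''\le A_i\omega''$ almost everywhere.
\item $A_i\|\va_i\|\le\eta$, and $\va_i$ has at most $s$ nonzero entries.
\item $\psi(\vu)$ is a separable convex quadratic plus a multiple, at least $1$, of $\sum_h\beta\omega(u_h/\beta)$.
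\item $m$, $\eta$, $A_i$, $|b_i|$, $|\varphi_i'(0)|$ and the coefficients of $\psi$ are $N^{O(1)}$.
\end{itemize}
Write $\vu_\star$ for its minimizer, and let
\[
\mass(\vu):=\sum_h(\beta+|u_h|)+\sum_i\rho_i(1+|y_i(\vu)|).
\]
The surrogate is \emph{light} if we are given $\vu^0\in\cU$ and $1\le W=\tO(1)$ with $\mass(\vu^0),\mass(\vu_\star)\le W$. It is \emph{warm} if also $F(\vu^0)-F(\vu_\star)\le W$ and $D_F(\vu_\star,\vu^0)\le W$. To \emph{solve} it is to return a point of $\cU$ at negligible distance from $\vu_\star$, except with negligible probability.
\end{definition}

We write $\cL=O(\log N)$ for a number, at least $1$, that bounds $|\omega'(u_h/\beta)|$ and $|\omega'(y_i(\vu))|$ on $\cU$.

The solver alternates two reductions, in the manner of recursive preconditioning~\cite{ST}. \emph{Contraction} is the contracting proximal method of Doikov and Nesterov~\cite{DN}. It replaces one surrogate of width $\eta$ by $\tO(1/\theta)$ surrogates of width $\theta\eta$. \emph{Thinning} replaces a surrogate of width $\eta$ by $\tO(1)$ surrogates with only $\tO(\eta)$ terms. We now describe thinning.

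Like SAGA~\cite{SAGA}, it stores a linearization point $\zeta_i$ for each term. It also stores a center $\vv\in\cU$. Let
\[
f_i(y):=D_{\varphi_i}(y,\zeta_i),\qquad G(\vu):=F(\vu)-\sum_i\rho_if_i(y_i(\vu)),
\]
so that $G$ is $\psi$ plus an affine function. To \emph{draw weights with probabilities $\pi_i$} is to give each term, independently, weight $\rho_i/\pi_i$ with probability $\pi_i$ and weight $0$ otherwise. Each round draws \emph{pilot} weights $\check\rho_i$ and \emph{main} weights $\hat\rho_i$, and minimizes
\begin{equation}\label{eq:Fhat}
\hat F(\vu):=G(\vu)+\tau\cR(\vu)+(1+\tau)\sum_i\hat\rho_if_i(y_i(\vu)),\qquad
\cR(\vu):=V(\vu,\vv)+\sum_i\check\rho_if_i(y_i(\vu)),
\end{equation}
where $\tau$ is small. This is again a surrogate of width $\eta$.

The pilot sample determines the main sampling probabilities. Let
\[
\vM:=\vI+\frac1\eta\sum_i\check\rho_iA_i\va_i\va_i^\top .
\]
Let $j$ range over the disjoint union of the coordinates and the pilot terms, and define
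\[
\begin{array}{llll}
\text{for a coordinate }h: & \vq_j:=\bm e_h, & t_j(\vD):=\Delta_h, & \mu_j(\vv,\bm\zeta):=\beta+|v_h|,\\[2pt]
\text{for a pilot term }i: & \vq_j:=A_i\va_i/\eta, & t_j(\vD):=\check\rho_i\ip{\va_i}{\vD}, & \mu_j(\vv,\bm\zeta):=\check\rho_i(1+|\zeta_i|).
\end{array}
\]
Then $\|\vq_j\|\le1$ and $\vM\vD=\sum_jt_j(\vD)\vq_j$. With $E_{ij}:=\ip{\va_i}{\vM^{-1}\vq_j}$, it follows that
\begin{equation}\label{eq:rep}
\ip{\va_i}{\vD}=\sum_jE_{ij}t_j(\vD),\qquad |E_{ij}|\le\eta/A_i .
\end{equation}
Abbreviate $\vmu(\vu):=\vmu(\vu,(y_i(\vu))_i)$. The \emph{score} of term $i$ is
\[
\ell_i(\vmu):=A_i\sum_j\mu_jE_{ij}^2 .
\]
Algorithm~\ref{alg:thin} uses estimates $\tilde\ell_i\in[\ell_i,2\ell_i+1]$. Its parameters $T$, $\Lambda$ and $1/\tau$ are polylogarithmic, and are fixed in Subsection~\ref{ss:thin}.

\begin{algorithm}[t]
\caption{Thinning\label{alg:thin}}
\begin{algorithmic}[1]
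\REQUIRE A warm surrogate of width $\eta\ge1$.
\STATE $\vv:=\vu^0$; for all $i$, $\zeta_i:=y_i(\vu^0)$ and $p_i:=\eta$;
\FOR{$T$ rounds}
\STATE Draw $\check\rho$ with probabilities $\min(1,\Lambda\rho_i\eta)$;
\STATE $p_i:=\max\{p_i,\tilde\ell_i(\vmu(\vv,\bm\zeta))\}$ for all $i$;
\STATE Draw $\hat\rho$ with probabilities $\pi_i:=\min(1,\Lambda\rho_ip_i)$;
\STATE Solve \eqref{eq:Fhat} and let $\vv$ be the result;
\STATE For each $i$ with $\tilde\ell_i(\vmu(\vv))\le2p_i$, move $\zeta_i$ to the point where $\varphi_i'$ equals $\frac12[\varphi_i'(\zeta_i)+\varphi_i'(y_i(\vv))]$;
\STATE For every other $i$, keep $\zeta_i$ and double $p_i$;
\ENDFOR
\STATE \textbf{return} $\vv$.
\end{algorithmic}
\end{algorithm}

The sample need not approximate $F$ uniformly, which would be impossible for general asymmetric losses~\cite{JLLS}. The test in step~7 certifies something weaker: adding term $i$ to the sample would have changed its slope $f_i'$ by at most a constant factor. Each term can fail this test only logarithmically often.

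\begin{theorem}\label{thm:sur}
A light surrogate with $m$ terms and width $\eta$ can be solved in time $\tO(d+s(m+m^\delta\eta))$.
\end{theorem}

The proof is in Subsection~\ref{ss:sur}.

\section{Sign-Constrained Minimization of Lipschitz Losses}\label{s:main}
Suppose we have a point $\w^0\in\cS$ and a number $B>0$ with
\begin{equation}\label{eq:start}
\|\w^0\|\le2LR/\lambda,\qquad\|\w_\star-\w^0\|_1\le B .
\end{equation}
Substitute $\w=\w^0+B\vu$ and divide $P$ by $LRB$. Rename $z\mapsto\phi_i(\ip{\x_i}{\w^0}+RBz)/(LRB)$ as $\phi_i$, and $\x_i/R$ as $\x_i$. Up to a constant, the objective becomes
\begin{equation}\label{eq:Q}
Q(\vu)=\frac1n\sum_i\phi_i(\ip{\x_i}{\vu})+\psi_0(\vu),\qquad
\psi_0(\vu)=\frac{\lambda}{LR}\Big(\ip{\w^0}{\vu}+\frac B2\|\vu\|^2\Big).
\end{equation}
Now each $\phi_i$ is $1$-Lipschitz and $\|\x_i\|\le1$. The box $\cU:=\{\vu\in[-1,1]^d\mid\w^0+B\vu\in\cS\}$ encodes the sign constraints. It contains $\bm0$ and the minimizer $\vu^\circ$ of $Q$, and $\|\vu^\circ\|_1\le1$.

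Let $\gamma\le1$ be a power of two. Let $\bar r$ be the least power of two with $\bar r\ge2\sqrt d$, and put $\cD:=\{\gamma,2\gamma,4\gamma,\dots,\bar r\}$. We smooth each loss $\phi$ in two steps.
\begin{itemize}
\item Interpolate $\phi$ linearly on $\gamma\mathbb Z$, and average over a uniform shift in $[-\gamma/2,\gamma/2]$. Call the result $\bar\phi$.
\item Put $\tilde\phi(z):=\bE\,\bar\phi(z+Y)$. For each $r\in\cD$, the shift $Y$ takes each of the values $\pm4r$ with probability $\gamma/(4r)$. Otherwise $Y=0$.
\end{itemize}
Both $\tilde\phi$ and $\tilde\phi'$ can be computed from $O(|\cD|)$ values of $\phi$. Define a local scale $S_\gamma(z)\in[\gamma,\bar r]$ by
\begin{equation}\label{eq:S}
\frac1{S_\gamma(z)}:=\max\Big\{\frac1{\bar r},\ \max_{r\in\cD}\frac{\phi(z+r)+\phi(z-r)-2\phi(z)}{2r^2}\Big\}.
\end{equation}
For the hinge loss, $S_\gamma(z)$ is of the order of the distance from $z$ to the kink, clipped to $[\gamma,\bar r]$.

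Given a center $\vv\in\cU$, let $z_i:=\ip{\x_i}{\vv}$, and let $S_i$ be the scale of $\phi_i$ at $z_i$. Define $\hat\phi_i$ by $\hat\phi_i(0)=0$ and the secant slope
\[
\hat\phi_i'(t):=\int_0^1\tilde\phi_i'(z_i+\theta t)\,d\theta=\frac{\tilde\phi_i(z_i+t)-\tilde\phi_i(z_i)}t .
\]
Each stage of Algorithm~\ref{alg:main} minimizes
\begin{equation}\label{eq:stage}
\begin{aligned}
F(\vu)&:=\frac1\gamma\Big[\frac1n\sum_i\hat\phi_i(\ip{\x_i}{\vu-\vv})+\psi_0(\vu)\Big]+\Omega(\vu),\\
\Omega(\vu)&:=\sum_h\beta\omega\Big(\frac{u_h}\beta\Big)+\frac1{4\cL n}\sum_i\omega\Big(\frac{\ip{\x_i}{\vu-\vv}}{S_i}\Big).
\end{aligned}
\end{equation}
Here $\cL$ is the same for all stages and is at least $|\cD|$. The next center is a random point on the segment from $\vv$ to the minimizer. Random points on segments are used for a related purpose in nonconvex optimization~\cite{CMO}.

\begin{algorithm}[t]
\caption{Sign-Constrained Minimization within an $\ell_1$ Radius\label{alg:main}}
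\begin{algorithmic}[1]
\REQUIRE $\w^0$ and $B$ satisfying \eqref{eq:start}; a power of two $\gamma_{\min}\le1$.
\STATE Form \eqref{eq:Q}; $\vv:=\bm0$;
\FOR{$\gamma:=1,1,\frac12,\frac12,\dots,\gamma_{\min},\gamma_{\min}$}
\STATE Solve \eqref{eq:stage} on $\cU$ by Theorem~\ref{thm:sur}, obtaining $\hat\vu$;
\STATE $\vv:=\vv+\theta(\hat\vu-\vv)$ with $\theta$ uniform on $[0,1]$;
\ENDFOR
\STATE \textbf{return} $\w^0+B\vv$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:l1}
Let Assumption~\ref{ass} and \eqref{eq:start} hold. For a suitable $\gamma_{\min}$, the best output $\tilde\w\in\cS$ of $O(\log N)$ runs of Algorithm~\ref{alg:main} satisfies $P(\tilde\w)-P(\w_\star)\le\epsilon$, except with negligible probability. The total time is
\[
\tO\Big(d+s\Big(n+n^\delta\frac{LRB}{\epsilon}\Big)\Big).
\]
\end{theorem}

The proof is in Subsection~\ref{ss:l1}. One may take $\w^0=\bm0$ and any $B\ge\|\w_\star\|_1$. For comparison, smoothing followed by accelerated variance reduction in the $\ell_1$ geometry~\cite{Varag} takes $\tO(n+\sqrt n\,LR_\infty B/\epsilon)$ iterations, where $R_\infty:=\max_i\|\x_i\|_\infty$. Since $\|\x_i\|\le\sqrt sR_\infty$, Theorem~\ref{thm:l1} improves the second term by a factor of at least $n^{-\delta}\sqrt{n/s}$.

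Restarts with hard thresholding, as in~\cite{JKT}, now give the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $k\ge1$ be a given bound on the number of nonzero entries of $\w_\star$. There is a randomized algorithm that returns $\tilde\w\in\cS$ with $\bE[P(\tilde\w)]-P(\w_\star)\le\epsilon$ in time
\[
\tO\Big(d+s\Big(n+n^\delta LR\sqrt{\frac{k}{\lambda\epsilon}}\Big)\Big).
\]
\end{theorem}

The proof is in Subsection~\ref{ss:main}. If a time budget is given in place of an accuracy, $k$ need not be known. For a budget parameter $T\ge1$, run the algorithm for $k=1,2,4,\dots,2^{\lceil\log_2d\rceil}$ with $\epsilon=kL^2R^2/(\lambda T^2)$, and keep the best output. This takes time $\tO(d+s(n+n^\delta T))$. The expected error is at most $2\max(1,\|\w_\star\|_0)L^2R^2/(\lambda T^2)$.

\section{Conclusions}
For Lipschitz losses, the $\epsilon$-dependent cost of sign-constrained learning is controlled by the number of weights that remain nonzero. The sample size enters that cost only through $n^\delta$, and the dimension only through logarithms and the cost of reading an example. The result is theoretical: the degree of the logarithmic factor grows as $\delta$ decreases, and we have run no experiments. We do not improve the linear rate for smooth losses in the limit $\epsilon\to0$, and we do not treat the square loss. It remains open whether $n^\delta$ can be removed and whether $\sqrt{kK}$ is optimal.

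\appendix
\section{Proofs and Derivations}
Every subroutine is stopped when it exceeds its stated time bound, and then returns an arbitrary feasible point. The quantities whose expectations we take are always $N^{O(1)}$. Events of negligible probability therefore change these expectations negligibly.

For $\mu>0$ let $\chi_\mu(t):=t^2/(\mu+|t|)$. This function is even and convex, $\chi_\mu(2t)\le4\chi_\mu(t)$, and $\chi_{c\mu}(ct)=c\chi_\mu(t)$ for $c>0$. Together with the identity $|t|=\chi_\mu(t)+\mu|t|/(\mu+|t|)$, this gives
\begin{equation}\label{eq:chi}
\chi_\mu(t-t')\le2\chi_\mu(t)+2\chi_\mu(t'),\qquad
|t|\le\chi_\mu(t)+\min\{\mu,\sqrt{\mu\chi_\mu(t)}\}.
\end{equation}
Between $y$ and $y'$ we have $\omega''\ge1/(1+|y'|+|y-y'|)$. Hence, if $D$ is either $D_\omega(y,y')$ or $D_\omega(y',y)$,
\begin{equation}\label{eq:om}
\chi_{1+|y'|}(y-y')\le2D,\qquad 1+|y|\le2(1+|y'|)+2D .
\end{equation}
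For every surrogate and all $\vu,\vu'\in\cU$, it follows that
\begin{equation}\label{eq:mass}
\mass(\vu)\le2\mass(\vu')+2\min\{D_F(\vu,\vu'),D_F(\vu',\vu)\}.
\end{equation}
We also use $F(\vu)-F(\vu_\star)\ge D_F(\vu,\vu_\star)$ and $V(\vu,\vu')\ge\frac14\|\vu-\vu'\|^2$ on $\cU$.

\subsection{Proof of Theorem~\ref{thm:sur}}\label{ss:sur}
A coordinate that occurs in no $\va_i$ can be optimized separately by bisection. We remove such coordinates whenever a surrogate is created, and charge the cost to its creator. The value of $\beta$ is unchanged. This costs $\tO(d)$ for the input surrogate, and afterwards a surrogate with $m$ terms has at most $sm$ coordinates. The proof rests on three reductions, which are proved in Subsections~\ref{ss:warm}--\ref{ss:thin}.

\begin{lemma}\label{lem:warm}
Solving a light surrogate reduces to solving $O(\log N)$ warm surrogates with the same $m$ and $\eta$, plus time $\tO(sm)$.
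\end{lemma}

\begin{lemma}\label{lem:con}
Let $N^{-O(1)}\le\theta\le1$. Solving a warm surrogate reduces to solving $\tO(1/\theta)$ light surrogates with $m$ terms and width $\theta\eta$, plus time $\tO(sm/\theta)$.
\end{lemma}

\begin{lemma}\label{lem:thin}
Let $\eta\ge1$. Solving a warm surrogate reduces to solving $\tO(1)$ light surrogates with $\tO(\eta)$ terms and width $\eta$, plus time $\tO(s(m+\eta))$.
\end{lemma}

First let $\eta\le1$. Then $F-\psi$ is $W$-smooth, because $\sum_i\rho_iA_i\|\va_i\|^2\le W$, and $\psi$ is $\frac12$-strongly convex. The proximal gradient map with step $1/W$ contracts by the factor $(1+1/(2W))^{-1}$. It can be evaluated with negligible error by coordinatewise bisection. So the time is $\tO(sm)$.

Next let $1<\eta\le m$. Put $J:=\lceil1/\delta\rceil$, $\theta:=\eta^{-1/J}$ and $\eta_j:=\theta^j\eta$. Let $\mathcal T_j$ be the time needed for a light surrogate with width $\eta_j$ and $\tO(\eta_j)$ terms. By Lemmas~\ref{lem:warm} and~\ref{lem:thin}, the total time is $\tO(sm+\mathcal T_0)$. Applying Lemmas~\ref{lem:warm}, \ref{lem:con}, \ref{lem:warm} and~\ref{lem:thin} in this order gives
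\[
\mathcal T_j\le\tO(1/\theta)\,(s\eta_j+\mathcal T_{j+1}),\qquad\mathcal T_J=\tO(s).
\]
The depth $J$ is constant. Hence all mass bounds stay polylogarithmic, and all parameters and required inverse accuracies stay $N^{O(1)}$. We obtain $\mathcal T_0=\tO(s\eta/\theta)\le\tO(sm^\delta\eta)$.

Finally, if $\eta>m$, apply Lemmas~\ref{lem:warm} and~\ref{lem:con} with $\theta=m/\eta$. The preceding cases give time $\tO((\eta/m)\,sm^{1+\delta})$. \qed

\subsection{Proof of Lemma~\ref{lem:warm}}\label{ss:warm}
Let
\[
\Omega_0(\vu):=V(\vu,\vu^0)+\sum_i\rho_iD_\omega(y_i(\vu),y_i(\vu^0)),\qquad F_\theta:=\theta F+(1-\theta)\Omega_0 .
\]
For $0<\theta\le1$, $F_\theta$ is a surrogate with the same $\rho_i$, $A_i$ and $\eta$. Let $\vu_\theta$ be its minimizer. Since $D_\omega(y,y')\le2\cL|y-y'|$, we have $\Omega_0(\vu_\star)\le4\cL W$. The inequalities $F_\theta(\vu_\theta)\le F_\theta(\vu_\star)$ and $F(\vu_\theta)\ge F(\vu_\star)$ give $\Omega_0(\vu_\theta)\le4\cL W$. By~\eqref{eq:om}, $\mass(\vu_\theta)\le10\cL W$.

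For $\theta\le\frac12$ we have $F_{2\theta}=2F_\theta-\Omega_0$, so
\[
[F_{2\theta}(\vu_\theta)-F_{2\theta}(\vu_{2\theta})]+2[F_\theta(\vu_{2\theta})-F_\theta(\vu_\theta)]
=\Omega_0(\vu_{2\theta})-\Omega_0(\vu_\theta)\le4\cL W .
\]
Both brackets are nonnegative. Twice the second is at least $2D_{F_\theta}(\vu_{2\theta},\vu_\theta)\ge D_{F_{2\theta}}(\vu_{2\theta},\vu_\theta)$. Thus $F_{2\theta}$ is warm with starting point $\vu_\theta$. These bounds are $N^{O(1)}$-Lipschitz in the starting point, so a solution of $F_\theta$ can be used in its place.

Start from a power of two $\theta_0=N^{-O(1)}$ and double it until it equals $1$. Since $(1-\theta_0)\Omega_0(\vu_{\theta_0})\le\theta_0N^{O(1)}$, the point $\vu^0$ already solves $F_{\theta_0}$ when $\theta_0$ is small enough. \qed

\subsection{Proof of Lemma~\ref{lem:con}}
Write $F=F_1+\psi$ and start from $\z=\vv=\vu^0$. Following~\cite{DN}, let $\vv^+$ minimize
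\[
C(\vu):=F_1((1-\theta)\z+\theta\vu)+\theta\psi(\vu)+(1-\theta)V(\vu,\vv)
\]
on $\cU$, and put $\z^+:=(1-\theta)\z+\theta\vv^+$. The function $C$ is a surrogate with vectors $\theta\va_i$, so its width is $\theta\eta$. By convexity and the optimality of $\vv^+$,
\begin{align*}
F(\z^+)+V(\vu_\star,\vv^+)&\le C(\vv^+)+V(\vu_\star,\vv^+)+(1-\theta)\psi(\z)\le C(\vu_\star)+(1-\theta)\psi(\z)\\
&\le(1-\theta)[F(\z)+V(\vu_\star,\vv)]+\theta F(\vu_\star).
\end{align*}
So $U:=F(\z)-F(\vu_\star)+V(\vu_\star,\vv)$ contracts by the factor $1-\theta$. It starts at most at $2W$, and an inexact solution of $C$ adds a negligible amount. After $O(\theta^{-1}\log N)$ steps, $\|\vv-\vu_\star\|^2\le4U$ is negligible.

It remains to check that $C$ is light. Its mass at $\vu=\z$ equals $\mass(\z)$. Its mass at $\vv^+$ is at most $\mass(\z^+)+2W+2V(\vu_\star,\vv^+)$, by~\eqref{eq:om}. Both are $O(W)$ by~\eqref{eq:mass} and the bound on $U$. \qed

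\subsection{Proof of Lemma~\ref{lem:thin}}\label{ss:thin}
Choose an integer $r=O(\log N)$ with $r\ge3$, and set
\[
\tau:=\frac1{60r},\qquad\Lambda:=\frac{C\cL\log N}{\tau^2},\qquad T:=\lceil Cr\log N\rceil,\qquad\bar W:=CTW,
\]
where $C$ is a large constant. Since $\bar W=\tO(1)$, we can choose $r$ so that $2^r\ge3\eta\bar W$.

Every $\zeta_i$ stays in the interval $y_i(\cU)$, so $|f_i'|\le2A_i\cL$ on that interval. Consider one round, conditioned on the state at its start. Let $\hat\vu$ be the exact minimizer of~\eqref{eq:Fhat}, and put
\[
y_i^\star:=y_i(\vu_\star),\quad e_i:=f_i(y_i^\star),\quad
\cE:=V(\vu_\star,\vv)+\sum_i\rho_ie_i,\quad\Gamma:=\hat F(\vu_\star)-\hat F(\hat\vu).
\]
Let $\hat\vu^{i}$ be the minimizer obtained when term $i$ is forced into the main sample and all other draws are unchanged. Put $e_i^+:=D_{\varphi_i}(y_i^\star,y_i(\hat\vu^{i}))$. The next three lemmas are proved in Subsections~\ref{ss:score}--\ref{ss:stab}.

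\begin{lemma}\label{lem:score}
Always $\ell_i(\vmu)\le\eta^2\|\vmu\|_1$. Except with negligible probability over the pilot sample, $\sum_i\rho_i\ell_i(\vmu)\le2\eta\|\vmu\|_1$ for all $\vmu\ge\bm0$. For the vectors $\vmu$ used in Algorithm~\ref{alg:thin}, all the estimates $\tilde\ell_i$ can be computed in time $\tO(s(m+\eta))$, with negligible failure probability.
\end{lemma}

\begin{lemma}\label{lem:noise}
$\bE\,\Gamma\le5\tau\cE+\negl$.
\end{lemma}

\begin{lemma}\label{lem:stab}
Suppose that the solve and the estimates succeed and that step~7 moves $\zeta_i$. Then the new value of $e_i$ is at most $\frac34e_i+e_i^++\negl$.
\end{lemma}

\paragraph{Progress.}
Call a round \emph{regular} if the following hold.
\begin{itemize}
\item The two vectors $\vmu$ used in the round have $\ell_1$ norm at most $\bar W$.
\item The mass of $\hat F$ at $\vu^0$ and at $\hat\vu$ is at most $\bar W$, so that $\hat F$ is light.
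\item The second claim of Lemma~\ref{lem:score} holds, both samples have $\tO(\eta)$ terms, and the solve and the estimates succeed.
\end{itemize}
Let $n_i$ count the doublings of $p_i$ in step~8. In a regular round, a doubled value is less than $\tilde\ell_i\le3\eta^2\bar W$. As $p_i$ starts at $\eta$ and never decreases, $n_i\le r$ while all rounds are regular. With $\nu:=1+1/r$, define
\[
\Psi:=V(\vu_\star,\vv)+\sum_i\rho_i\nu^{\,r-n_i}e_i,\qquad\text{so that }\ \cE\le\Psi\le3\cE .
\]
After the first irregular round, set $\Psi:=0$. Each term is either moved or doubled, and $\frac34\le\nu^{-1}$. By Lemma~\ref{lem:stab}, the next value of $\Psi$ satisfies
\[
\Psi'\le\nu^{-1}\Psi+3\Big[V(\vu_\star,\hat\vu)+\sum_i\rho_ie_i^+\Big]+\negl .
\]
The right side is nonnegative, so this also holds if the current round is irregular.

If term $i$ is in the main sample, then $\hat\vu=\hat\vu^i$. Given everything before step~5, $\hat\vu^i$ is independent of $\hat\rho_i$. Therefore the bracket has the same expectation as
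\[
V(\vu_\star,\hat\vu)+\sum_i\hat\rho_iD_{\varphi_i}(y_i^\star,y_i(\hat\vu))\le D_{\hat F}(\vu_\star,\hat\vu)\le\Gamma .
\]
Lemma~\ref{lem:noise} now gives
\[
\bE\Psi'\le(\nu^{-1}+15\tau)\Psi+\negl\le\Big(1-\frac1{2r}\Big)\Psi+\negl .
\]
Initially $\Psi\le3D_F(\vu_\star,\vu^0)\le3W$. So $\bE\Psi\le4W$ in every round, and $\bE\Psi$ is negligible after $T$ rounds.

\paragraph{Regularity.}
By~\eqref{eq:om},
\[
\|\vmu(\vv,\bm\zeta)\|_1\le2\|\vmu(\vu_\star)\|_1+2\cR(\vu_\star),\qquad
\|\vmu(\hat\vu)\|_1\le2\|\vmu(\vu_\star)\|_1+2\Gamma/\tau .
\]
Here $\bE\|\vmu(\vu_\star)\|_1\le W$ and $\bE\cR(\vu_\star)=\cE$. The mass of $\hat F$ at each of the fixed points $\vu^0$ and $\vu_\star$ has expectation at most $2W$. By~\eqref{eq:mass}, its mass at $\hat\vu$ is at most twice its mass at $\vu_\star$ plus $2\Gamma$. Thus the four quantities in the definition of regularity have conditional expectation $O(W+\cE)$.

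The pilot sample has expected size at most $\Lambda\eta W$. Each $p_i$ is at most $\eta$ plus the sum of the estimates $\tilde\ell_i$ computed so far. While the mass bounds hold, Lemma~\ref{lem:score} therefore gives
\[
\sum_i\pi_i\le\Lambda\big(\eta W+2T(4\eta\bar W+W)\big)=\tO(\eta).
\]
By Chernoff's bound, both samples then have $\tO(\eta)$ terms, except with negligible probability.

By Markov's inequality, a given round is the first irregular one with probability $O(W/\bar W)+\negl$. For large $C$, all rounds are regular with probability at least $0.9$. Since $\|\vv-\vu_\star\|^2\le4\Psi$ on that event, the output has negligible error with probability at least $3/4$. The coordinatewise median of $O(\log N)$ independent runs lies in $\cU$ and solves $F$. Step~7 is done by bisection, so a round costs $\tO(s(m+\eta))$ apart from step~6. \qed

\subsection{Proof of Lemma~\ref{lem:score}}\label{ss:score}
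The first claim follows from~\eqref{eq:rep}. For the second we use the matrix Chernoff bound~\cite{Tropp}: a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $1/\Lambda$ and with total mean $\vI$, dominates $\vI/2$ except with probability $de^{-\Lambda/8}$.

Let $\bm\Sigma:=\bE\vM\succeq\vI$. Each random summand of $\vM$ has norm at most $(\Lambda\eta)^{-1}\eta/A_i\le1/\Lambda$, and the deterministic summands can be split into pieces that small. Conjugating by $\bm\Sigma^{-1/2}$ shows that $\bm\Sigma\preceq2\vM$, except with negligible probability. Then, for every $j$,
\[
\sum_i\rho_iA_iE_{ij}^2=\eta\,\vq_j^\top\vM^{-1}(\bm\Sigma-\vI)\vM^{-1}\vq_j\le2\eta\,\vq_j^\top\vM^{-1}\vq_j\le2\eta .
\]
Multiplying by $\mu_j$ and summing proves the second claim.

We estimate the scores by random projection, as in~\cite{SS}. Let $\bm g:=\sum_j\sqrt{\mu_j}\,G_j\vq_j$ with independent standard Gaussians $G_j$. Then $\sqrt{A_i}\ip{\va_i}{\vM^{-1}\bm g}$ is a centered Gaussian with variance $\ell_i$. Averaging its square over $O(\log N)$ draws gives all the $\ell_i$ within a factor $1\pm0.2$, except with negligible probability. We multiply by $1.5$ and add $0.5$, which also absorbs negligible errors in $\vM^{-1}\bm g$.

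Each random pilot weight is at most $1/(\Lambda\eta)$, so $\sum_i\check\rho_i=O(W)$ except with negligible probability. Splitting term $i$ into $\lceil\check\rho_i\eta\rceil$ equal pieces gives $\vM=\vI+\sum_{l=1}^{n'}\bm r_l\bm r_l^\top$, with $\|\bm r_l\|\le1$ and $n'\le m+O(\eta W)$. The vector $\vM^{-1}\bm g-\bm g$ minimizes
\[
\z\mapsto\frac1{2n'}\|\z\|^2+\frac1{2n'}\sum_l(\ip{\bm r_l}{\z}+\ip{\bm r_l}{\bm g})^2 .
\]
For $1$-smooth losses, examples of norm at most $1$ and regularization $\lambda'$, SDCA reaches negligible expected error in $O((n'+1/\lambda')\log N)$ steps of cost $O(s)$~\cite{SDCA}. Here $\lambda'=1/n'$. Strong convexity and Markov's inequality finish the proof. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}\label{ss:noise}
Condition on everything before step~5, and assume that the estimates in step~4 succeeded. Let $\vmu:=\vmu(\vv,\bm\zeta)$, so that $p_i\ge\max\{\eta,\ell_i(\vmu)\}$. For $\vu\in\cU$ write
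\[
\vD:=\vu-\vu_\star,\qquad g_i:=f_i'(y_i^\star),\qquad z_i:=g_i\ip{\va_i}{\vD},\qquad H(\vD):=\sum_j\chi_{\mu_j}(t_j(\vD)).
\]

\paragraph{Reduction to a linear process.}
We use three inequalities.
\begin{itemize}
\item Since $\vu_\star$ minimizes $F=G+\sum_i\rho_if_i$, we have $G(\vu)\ge G(\vu_\star)-\sum_i\rho_iz_i$.
\item Since $f_i(y_i(\vu))\ge\max(0,e_i+z_i)$, we have $(1+\tau)f_i(y_i(\vu))\ge(1-\tau)e_i+z_i+\tau|z_i|$.
\item By~\eqref{eq:chi} and~\eqref{eq:om}, we have $H(\vD)\le4\cR(\vu)+4\cR(\vu_\star)$.
\end{itemize}
Together they give
\[
\Gamma\le2\tau\sum_i\hat\rho_ie_i+2\tau\cR(\vu_\star)+Z,\qquad
Z:=\sup_{\vu\in\cU}\Big\{\sum_i(\rho_i-\hat\rho_i)z_i-\tau\sum_i\hat\rho_i|z_i|-\frac\tau4H(\vD)\Big\}.
\]
Over both samples, the first two terms have total expectation at most $4\tau\cE$. It remains to show that $\bE Z\le\tau\cE+\negl$. Deleting the terms with $\pi_i=1$ can only increase $Z$, so assume that $\hat\rho_i\in\{0,1/(\Lambda p_i)\}$ for all $i$.

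\paragraph{Symmetrization.}
We proceed as for offset Rademacher complexities~\cite{LRS}. The expression inside $Z$ equals
\[
\sum_i(\rho_i-\hat\rho_i)\Big(z_i+\frac\tau2|z_i|\Big)-\frac\tau2\sum_i(\rho_i+\hat\rho_i)|z_i|-\frac\tau4H .
\]
By Jensen's inequality, replacing $\rho$ by an independent copy of $\hat\rho$ can only increase the expected supremum. Swapping the two copies termwise introduces independent uniform signs $\sigma_i$. Splitting the supremum in two gives
\[
\bE Z\le2\,\bE\sup\Big\{\sum_i\sigma_i\hat\rho_i\Big(z_i+\frac\tau2|z_i|\Big)-\frac\tau2\sum_i\hat\rho_i|z_i|-\frac\tau8H\Big\}.
\]
The contraction inequality of~\cite{MZ} states that $\bE\sup_\vu\{b(\vu)+\sum_i\sigma_ih_i(a_i(\vu))\}\le\bE\sup_\vu\{b(\vu)+\sum_i\sigma_iL_ia_i(\vu)\}$ for bounded functions $b,a_i$ and $L_i$-Lipschitz functions $h_i$. With $L_i=2\hat\rho_i$ it gives
\begin{equation}\label{eq:Z}
\bE Z\le4\,\bE\sup\Big\{\sum_i\sigma_i\hat\rho_iz_i-\frac\tau4\sum_i\hat\rho_i|z_i|-\frac\tau{16}H\Big\}.
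\end{equation}

\paragraph{Balancing the signs.}
The second term in~\eqref{eq:Z} allows us to perturb the signs. We use this for an elementary fractional analogue of vector balancing~\cite{Ban}. Fix $\hat\rho$, and let $\bm\Xi$ have columns $\bm\xi_i:=\hat\rho_ig_i\vM^{-1}\va_i$. Then $\hat\rho_iz_i=\ip{\bm\xi_i}{\vM\vD}$, and
\[
\|\bm\xi_i\|\le\frac1{\Lambda\eta}\cdot2A_i\cL\cdot\frac\eta{A_i}=\frac{2\cL}\Lambda=:\kappa .
\]
Put
\[
\bm Q:=\bm\Xi^\top\bm\Xi,\qquad\bm\sigma':=\kappa(\kappa\vI+\bm Q)^{-1}\bm\sigma,\qquad\alpha_j:=\ip{\bm\Xi\bm\sigma'}{\vq_j}.
\]
Both $\sigma_i-\sigma_i'$ and $\alpha_j$ are linear forms in $\bm\sigma$. Since $x/(\kappa+x)^2\le1/(4\kappa)$ for $x\ge0$, their variances satisfy
\begin{align*}
\bE_\sigma(\sigma_i-\sigma_i')^2&=[\bm Q^2(\kappa\vI+\bm Q)^{-2}]_{ii}\le Q_{ii}/(4\kappa)\le\kappa/4,\\
\bE_\sigma\alpha_j^2&=\kappa^2\vq_j^\top\bm\Xi(\kappa\vI+\bm Q)^{-2}\bm\Xi^\top\vq_j\le\min\Big\{\frac\kappa4,\ \sum_i\hat\rho_i^2g_i^2E_{ij}^2\Big\}.
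\end{align*}
By Hoeffding's inequality, each of these forms exceeds $\tau/32$ in absolute value with probability at most $2\exp(-\tau^2/(512\kappa))$. This is negligible by the choice of $\Lambda$. Suppose that none of them does. Then
\[
\sum_i\sigma_i\hat\rho_iz_i-\frac\tau4\sum_i\hat\rho_i|z_i|\le\sum_i\sigma_i'\hat\rho_iz_i=\sum_j\alpha_jt_j(\vD).
\]
Writing $\chi_j:=\chi_{\mu_j}(t_j(\vD))$, we get from~\eqref{eq:chi} that
\[
\alpha_jt_j(\vD)\le|\alpha_j|\chi_j+|\alpha_j|\sqrt{\mu_j\chi_j}\le\frac\tau{16}\chi_j+\frac8\tau\mu_j\alpha_j^2 .
\]
So the supremum in~\eqref{eq:Z} is at most $(8/\tau)\sum_j\mu_j\alpha_j^2$.

Finally, $\bE\hat\rho_i^2=\rho_i/(\Lambda p_i)$. Also $g_i^2\le2A_ie_i$, because $f_i$ is nonnegative and $A_i$-smooth. Hence
\[
\bE Z\le\frac{32}\tau\sum_i\frac{\rho_i}{\Lambda p_i}\,\frac{g_i^2\,\ell_i(\vmu)}{A_i}+\negl\le\frac{64}{\tau\Lambda}\cE+\negl\le\tau\cE+\negl .\tag*{\qed}
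\]

\subsection{Proof of Lemma~\ref{lem:stab}}\label{ss:stab}
This is a leave-one-out stability argument in the spirit of~\cite{BE}. Let $\hat g:=f_i'(y_i(\hat\vu))$ and $g^+:=f_i'(y_i(\hat\vu^i))$. We claim that
\begin{equation}\label{eq:stab}
|\hat g-g^+|\le|g^+|/2 .
\end{equation}
This is trivial if term $i$ is in the main sample. Otherwise $\pi_i<1$, and $\hat\vu^i$ minimizes $\hat F+a\ip{\va_i}{\cdot}$ on $\cU$, where
\[
a:=\frac{(1+\tau)g^+}{\Lambda p_i},\qquad|a|\le\frac{2|g^+|}{\Lambda p_i}\le\frac{4A_i\cL}{\Lambda\eta}.
\]
Put $\vD:=\hat\vu-\hat\vu^i$, $t:=|\ip{\va_i}{\vD}|$, $\vmu:=\vmu(\hat\vu)$ and $H:=\sum_j\chi_{\mu_j}(t_j(\vD))$. Adding the two optimality conditions and using~\eqref{eq:om} gives
\[
|a|\,t\ge D_{\hat F}(\hat\vu,\hat\vu^i)+D_{\hat F}(\hat\vu^i,\hat\vu)\ge\tau H .
\]
By~\eqref{eq:rep}, \eqref{eq:chi} and the Cauchy--Schwarz inequality,
\[
t\le\sqrt{\frac{\ell_i(\vmu)H}{A_i}}+\frac{\eta H}{A_i}\le\sqrt{\frac{\ell_i(\vmu)|a|\,t}{\tau A_i}}+\frac{4\cL}{\tau\Lambda}\,t .
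\]
The last coefficient is at most $\frac12$, so $A_it\le4\ell_i(\vmu)|a|/\tau$. The computed solution has negligible error, so each $\mu_j$ is at most twice its computed value. The test in step~7 therefore gives $\ell_i(\vmu)\le4p_i$. Thus $|\hat g-g^+|\le A_it\le32|g^+|/(\tau\Lambda)$, which proves~\eqref{eq:stab}.

By~\eqref{eq:stab}, $\hat g/2=\vartheta g^+$ for some $\vartheta\in[\frac14,\frac34]$. Up to a negligible error, the new slope is therefore
\[
\varphi_i'(\zeta_i)+\hat g/2=(1-\vartheta)\varphi_i'(\zeta_i)+\vartheta\varphi_i'(y_i(\hat\vu^i)).
\]
As a function of the slope $\alpha=\varphi_i'(\zeta)$, the divergence $D_{\varphi_i}(y_i^\star,\zeta)$ equals $\varphi_i(y_i^\star)+\varphi_i^*(\alpha)-\alpha y_i^\star$. This is convex, and its derivative $\zeta-y_i^\star$ is $N^{O(1)}$ in absolute value. So the new $e_i$ is at most $(1-\vartheta)e_i+\vartheta e_i^++\negl$. \qed

\subsection{Proof of Theorem~\ref{thm:l1}}\label{ss:l1}
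Strong convexity and the Lipschitz property give
\begin{equation}\label{eq:init}
\frac\lambda2\|\w_\star\|^2\le P(\bm0)-P(\w_\star)\le LR\|\w_\star\|-\frac\lambda2\|\w_\star\|^2\le\frac{L^2R^2}{2\lambda},
\end{equation}
so $\|\w_\star\|\le LR/\lambda$. We may therefore reduce $B$ to at most $3\sqrt d\,LR/\lambda$. The coefficients of $\psi_0$ and the inverse of the target accuracy $\varepsilon:=\epsilon/(LRB)$ are then $N^{O(1)}$. Also $Q(\bm0)-Q(\vu^\circ)\le3$. We need the following properties of the smoothing, proved in Subsection~\ref{ss:smooth}.

\begin{lemma}\label{lem:smooth}
Let $\phi$ be convex and $1$-Lipschitz. Let $z\in\bR$ and $S:=S_\gamma(z)$, and let $\hat\phi$ be the secant function at $z$. Then:
\begin{itemize}
\item[(a)] $\tilde\phi$ is convex and differentiable, and $|\tilde\phi-\phi|\le3\cL\gamma$;
\item[(b)] $0\le\hat\phi''(t)\le162\cL/(S+|t|)$ for $t\ne0$;
\item[(c)] $\gamma|t|/S\le2D_{\tilde\phi}(z+t,z)+7\gamma$ for $|t|\le\bar r$;
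\item[(d)] $\gamma/S_\gamma(z)$ does not increase when $\gamma$ is halved.
\end{itemize}
\end{lemma}

By (b), the function~\eqref{eq:stage} is a surrogate with
\[
\rho_i=\frac1{4\cL n},\quad\va_i=\frac{\x_i}{S_i},\quad\varphi_i(y)=\omega(y)+\frac{4\cL}\gamma\hat\phi_i(S_iy),\quad A_i=\frac{649\cL^2S_i}\gamma,\quad\eta=\frac{649\cL^2}\gamma .
\]

\paragraph{One stage.}
For $\vv\in\cU$, with the scales $S_i$ taken at $\vv$, put
\[
\Theta_\gamma(\vv):=\frac\gamma n\sum_i\frac{|\ip{\x_i}{\vu^\circ-\vv}|}{S_i},\qquad
U_\gamma(\vv):=Q(\vv)-Q(\vu^\circ)+\frac14\Theta_\gamma(\vv).
\]
Since $\omega(y)\le\cL|y|$ at the relevant arguments, $\gamma\Omega(\vu^\circ)\le\cL\gamma+\frac14\Theta_\gamma(\vv)$.

Let $\hat\vu$ be the exact minimizer of~\eqref{eq:stage}. Put $\vv_\theta:=\vv+\theta(\hat\vu-\vv)$ and $\tilde\Phi(\vu):=\frac1n\sum_i\tilde\phi_i(\ip{\x_i}{\vu})$. The gradient of $\frac1n\sum_i\hat\phi_i(\ip{\x_i}{\vu-\vv})$ at $\hat\vu$ is $\bE_\theta\nabla\tilde\Phi(\vv_\theta)$. The optimality of $\hat\vu$ and the convexity of $\psi_0+\gamma\Omega$ give
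\begin{equation}\label{eq:vi}
\bE_\theta\ip{\nabla\tilde\Phi(\vv_\theta)}{\hat\vu-\vu^\circ}+\psi_0(\hat\vu)+\gamma\Omega(\hat\vu)\le\psi_0(\vu^\circ)+\gamma\Omega(\vu^\circ).
\end{equation}
Write $\hat\vu-\vu^\circ=(\vv_\theta-\vu^\circ)+(1-\theta)(\hat\vu-\vv)$. The two parts contribute
\begin{align*}
\bE_\theta\ip{\nabla\tilde\Phi(\vv_\theta)}{\vv_\theta-\vu^\circ}&=\bE_\theta\big[\tilde\Phi(\vv_\theta)-\tilde\Phi(\vu^\circ)+D_{\tilde\Phi}(\vu^\circ,\vv_\theta)\big],\\
\int_0^1(1-\theta)\frac d{d\theta}\tilde\Phi(\vv_\theta)\,d\theta&=\bE_\theta\tilde\Phi(\vv_\theta)-\tilde\Phi(\vv).
\end{align*}
By convexity, $\psi_0(\hat\vu)\ge2\bE_\theta\psi_0(\vv_\theta)-\psi_0(\vv)$. By (c), $D_{\tilde\Phi}(\vu^\circ,\vv_\theta)\ge\frac12\Theta_\gamma(\vv_\theta)-\frac72\gamma$. By (a), replacing $\tilde\phi_i$ by $\phi_i$ in the function values costs at most $12\cL\gamma$. So~\eqref{eq:vi} yields
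\begin{equation}\label{eq:rec}
2\,\bE_\theta U_\gamma(\vv_\theta)+\gamma\Omega(\hat\vu)\le U_\gamma(\vv)+17\cL\gamma .
\end{equation}
By~\eqref{eq:S}, $U_\gamma$ is $N^{O(1)}$-Lipschitz. An inexact solve therefore changes $U_\gamma(\vv_\theta)$ negligibly.

\paragraph{All stages.}
Let $\gamma_{\min}$ be the largest power of two that is at most $\min\{1,\varepsilon/(400\cL)\}$. There are $T_0=O(\log N)$ stages. Call a stage \emph{bad} if $\Omega(\hat\vu)>1000\cL T_0$ or if its solve fails, and set $U:=0$ after the first bad stage.

By~\eqref{eq:om} with $y'=0$, the mass at $\hat\vu$ is at most $4+2\Omega(\hat\vu)$. The mass at $\vv$ is at most $2+\|\vv\|_1$, and $\vv$ is a convex combination of $\bm0$ and earlier solutions. So a stage is light if no earlier stage was bad and $\Omega(\hat\vu)\le1000\cL T_0$. Its solve then fails with negligible probability.

We claim that $\bE U_\gamma\le80\cL\gamma$ whenever a new value of $\gamma$ begins. Initially $U_1(\bm0)\le4$. Two applications of~\eqref{eq:rec} reduce the bound $80\cL\gamma$ to less than $40\cL\gamma$, and (d) then gives the claim for $\gamma/2$.

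By~\eqref{eq:rec}, $\Omega(\hat\vu)$ has expectation at most $97\cL$ on the event that no earlier stage was bad. So a bad stage occurs with probability at most $0.1$. At the end $\bE U\le40\cL\gamma_{\min}\le\varepsilon/10$. A run therefore has $Q(\vv)-Q(\vu^\circ)\le\varepsilon$ with probability at least $0.8$, and the best of $O(\log N)$ runs fails with negligible probability. Each stage has $n$ terms and width $\tO(1+1/\varepsilon)$, so Theorem~\ref{thm:sur} gives the running time. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{ss:smooth}
Let $\nu$, $\bar\nu$ and $\tilde\nu$ be the second derivatives of $\phi$, $\bar\phi$ and $\tilde\phi$, viewed as measures. Write $I(\varrho):=[z-\varrho,z+\varrho]$ and
\[
\partial_r:=\phi(z+r)+\phi(z-r)-2\phi(z)=\int(r-|b-z|)_+\,\nu(db).
\]
Interpolation splits each unit of $\nu$ between its two neighboring grid points. Averaging then spreads it uniformly over a cell of length $\gamma$. So $\bar\nu$ arises from $\nu$ by moving mass at most $3\gamma/2$, and its density at $b$ is at most $\nu([b-\frac32\gamma,b+\frac32\gamma])/\gamma$. All three measures are nonnegative, with total mass at most $2$.

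(a) We have $|\bar\phi-\phi|\le\gamma$ and $\bE|Y|=2|\cD|\gamma\le2\cL\gamma$, and $\bar\phi$ is convex, differentiable and $1$-Lipschitz.

(b) We first show that $\nu(I(\varrho))\le16\varrho/S$ for $\varrho\ge\gamma$. Let $r$ be the power of two in $[2\varrho,4\varrho)$. If $r\le\bar r$, then $\frac r2\nu(I(\varrho))\le\partial_r\le2r^2/S$, which gives the bound. Otherwise $16\varrho/S>4$ and the bound is trivial.

For $\varrho\ge\gamma$, it follows that $\tilde\nu(I(\varrho))\le\bE\,\nu(I(\varrho+|Y|+2\gamma))\le80\cL\varrho/S$. On $I(\gamma)$, the density of $\tilde\nu$ is at most $\bE\,\nu(I(|Y|+3\gamma))/\gamma\le80\cL/S$. So $\tilde\nu(I(\varrho))\le160\cL\varrho/S$ for all $\varrho>0$, and
\[
0\le\hat\phi''(t)=\int_0^1\theta\,\tilde\phi''(z+\theta t)\,d\theta\le\frac{\tilde\nu(I(|t|))}{|t|}\le\min\Big\{\frac{160\cL}S,\frac2{|t|}\Big\}\le\frac{162\cL}{S+|t|}.
\]

(c) The claim is trivial if $S=\bar r$. Otherwise $\partial_r=2r^2/S$ for some $r\in\cD$. Then $\nu(I(r))\ge2r/S$, and in particular $r\le S$. Hence $\bar\nu(I(3r))\ge2r/S$. The shifts $Y=\pm4r$ give each of the intervals $[z+r,z+7r]$ and $[z-7r,z-r]$ a $\tilde\nu$-mass of at least $\frac\gamma{4r}\cdot\frac{2r}S=\frac\gamma{2S}$. Therefore $D_{\tilde\phi}(z+t,z)\ge\frac\gamma{2S}(|t|-7r)$, and the claim follows from $r\le S$.

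(d) Since $\partial_{\gamma/2}\le\partial_\gamma/2$, the new term in~\eqref{eq:S} is at most twice the term for $r=\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{ss:main}
We may assume that $k\le d$. Let $\epsilon_j:=2^{-j}L^2R^2/(2\lambda)$ and $\w_0:=\bm0$. By~\eqref{eq:init}, $P(\w_0)-P(\w_\star)\le\epsilon_0$. We maintain $P(\w_j)\le P(\bm0)$, which implies $\|\w_j\|\le2LR/\lambda$.

Suppose that $P(\w_j)-P(\w_\star)\le\epsilon_j$, so that $\|\w_j-\w_\star\|\le\sqrt{2\epsilon_j/\lambda}$. Let $\w^0$ keep the $k$ entries of $\w_j$ of largest absolute value, and set the others to zero. Then $\w^0\in\cS$ and $\|\w^0\|\le2LR/\lambda$. Since $\w^0$ is a nearest $k$-sparse vector to $\w_j$, we have $\|\w^0-\w_\star\|\le2\|\w_j-\w_\star\|$. The difference $\w^0-\w_\star$ has at most $2k$ nonzero entries, so
\[
\|\w^0-\w_\star\|_1\le B_j:=4\sqrt{k\epsilon_j/\lambda}.
\]
Apply Theorem~\ref{thm:l1} with radius $B_j$ and accuracy $\epsilon_{j+1}$. Let $\w_{j+1}$ be the better of its output and $\w_j$.

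Stop when $\epsilon_j\le\epsilon/2$. There are $O(\log N)$ calls, and each has
\[
\frac{LRB_j}{\epsilon_{j+1}}=8LR\sqrt{\frac k{\lambda\epsilon_j}}=O\Big(LR\sqrt{\frac k{\lambda\epsilon}}\Big).
\]
This gives the running time. Some call fails only with negligible probability, and the error is always at most $\epsilon_0=K\epsilon/2$. The expected error is therefore at most $\epsilon/2+\negl\cdot K\epsilon\le\epsilon$. \qed

\end{document}
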